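# Undecidability of Sparsity for ℓ₁ Regularization With Two Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*— The representer theorems for ℓ₁ regularization reduce an inverse problem over sequences to finitely many atoms from a fixed dictionary. We ask whether this reduction survives when two shift-invariant penalties are added, as in $\|x\|_{\ell_1}+\|g*x\|_{\ell_1}$ with a finite filter $g$. We show that the trajectory of any bias-free recurrent ReLU network can be encoded in the unique minimizer of such a functional under the single constraint $x[0]=1$. Consequently, no algorithm can decide, given a filter with rational taps, whether this minimizer is finitely supported, or whether it has a rational $z$-transform. With two measurements, there is a fixed rational filter for which no countable dictionary represents all solutions by finite sums. We also identify what remains true for finitely supported measurement functionals. The solutions always decay exponentially. When the second penalty is $\lambda\|\mathrm D^n x\|_{\ell_1}$, they are finitely supported for all $\lambda>0$ and all such measurements if and only if $n\le3$.**

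***Index Terms*— Sparsity, representer theorems, analysis priors, discrete splines, ReLU networks, undecidability, ℓ₁-optimal control.**

## I. Introduction

A representer theorem describes the solution of an inverse problem before any data are seen. For sequences, Unser, Fageot, and Gupta [1] treated the penalty $\|\mathrm Lx\|_{\ell_1}$, where $\mathrm L$ is right-invertible with a finite-dimensional null space. With $M$ measurements, the extreme solutions combine at most $M$ Green's functions of $\mathrm L$ and an element of the null space. Only finitely many parameters remain, and the dictionary is countable and known in advance. Continuous-domain versions appear in [2], [3].

Practitioners often add two such penalties. The fused lasso [4] and sparse trend filtering [5] combine the ℓ₁-norm of a signal with that of its finite differences. In finite dimensions, the sum is a polyhedral norm, so it still has a synthesis form with a finite dictionary [6], [7]. Our question is whether the reduction of [1] to finitely many parameters also persists on $\ell_1(\mathbb Z)$.

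The most general answer available is that of Boyer *et al.* [8] and of Bredies and Carioni [9]: some solution combines at most $M$ extreme points of the unit ball of the regularizer. This leaves open what those points are. For non-surjective operators in finite dimensions, [8, Sec. 4.1.3] points to a combinatorial explosion in their number. In the continuum, the Hessian–Schatten variation has extreme points that are not piecewise affine [10]. The closest results for sequences come from ℓ₁-optimal control, where problems with several blocks can have infinitely supported solutions [11]. Staffans [12] solved examples of this kind and found rational transfer functions.

We prove that the extreme points for two filters can carry out arbitrary computations (Theorem 8). It follows that their sparsity is undecidable and that they need not obey any linear recurrence, even one with polynomial coefficients (Theorem 9). For a suitable filter, no countable dictionary gives a finite synthesis formula (Theorem 10). Unlike the computational barriers of [13], [14], which concern inputs that are known through approximations, our undecidability result has exact rational input and a unique, stable solution whose samples are all computable.

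Several ingredients have precedents. Linear programs can encode finite computations [15], recurrent networks can simulate Turing machines [16], and a network can be multiplexed in time into a scalar recursion [17]. Our task is to obtain such behavior from one scalar convolution, in a convex functional that treats all times alike and is driven by a single measurement.

Section II states the problem. Section III contains the positive results: exponential localization for all filters and the exact threshold for finite differences. Section IV gives the construction and its consequences. Two longer verifications are placed in the appendices.

## II. Motivation: One Penalty Versus Two

All sequences are real and indexed by $\mathbb Z$. We write $\|\cdot\|_1$ for the ℓ₁-norm, $\mathrm Dx[k]=x[k]-x[k-1]$, and $s_+=\max(s,0)$. A *filter* is a sequence $g$ supported in $\{0,\dots,d\}$ for some $d\ge1$. It defines the operator $\mathrm Lx=g*x$ and the norm
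$$J(x)=\|x\|_1+\|\mathrm Lx\|_1 .$$

*Definition 1 (Local Measurements):* The operator $\mathrm H:x\mapsto(\langle h_1,x\rangle,\dots,\langle h_M,x\rangle)$ is local if the $h_m$ are supported in a common nonempty finite set $\Omega$.

Given a local $\mathrm H$ and a closed convex set $\mathcal C\subset\mathbb R^M$ with nonempty preimage, we consider
$$\mathcal V=\arg\min_{x\in\ell_1(\mathbb Z)}J(x)\quad\text{s.t. }\mathrm Hx\in\mathcal C. \tag{1}$$
The simplest instance is
$$\min_{x\in\ell_1(\mathbb Z)}\|x\|_1+\|g*x\|_1\quad\text{s.t. }x[0]=1. \tag{2}$$
If (2) has a unique solution $x$, then $x/J(x)$ is the only point of the unit ball of $J$ that maximizes the sample at $0$. It is therefore an extreme point, that is, a single atom in the sense of [8], [9].

Each term of (2) is easy to handle on its own. The first is minimized by the unit impulse. The second, when $\mathrm L$ is invertible on $\ell_1(\mathbb Z)$, is minimized by a multiple of a shifted Green's function. The argument of [1] obtains such conclusions by varying $M+1$ nonzero coefficients while the others stay fixed. That freedom is lost for the sum, because the pair $(x,\mathrm Lx)$ lies in a subspace of infinite codimension.

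## III. What Remains of Sparsity

### A. Exponential Localization

An approximate form of sparsity holds for every filter. The proof is a discrete version of the classical hole-filling argument.

*Theorem 2 (Existence and Localization):* The set $\mathcal V$ in (1) is nonempty. With $\theta=\|g\|_1/(1+\|g\|_1)$, every $x\in\mathcal V$ satisfies
$$\sum_{\operatorname{dist}(k,\Omega)>jd}|x[k]|\le\theta^{j+1}\|x\|_1,\qquad j=0,1,\dots$$

*Proof:* A minimizing sequence is bounded in $\ell_1(\mathbb Z)$, so it has a pointwise convergent subsequence. The limit is feasible because $\mathrm H$ is local, and optimal by Fatou's lemma.

Let $x\in\mathcal V$, and let $T(r)$ be the sum of $|x[k]|$ over $\operatorname{dist}(k,\Omega)>r$. For $r\ge0$, setting these samples to zero gives a feasible sequence $x'$. The values $\mathrm Lx'[k]$ and $\mathrm Lx[k]$ can differ only if $\{k-d,\dots,k\}$ contains a deleted index. In that case, the whole window is at distance greater than $r-d$ from $\Omega$. Hence,
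$$0\le J(x')-J(x)\le -T(r)+\|g\|_1\big(T(r-d)-T(r)\big).$$
This reads $T(r)\le\theta\,T(r-d)$, which we iterate from $T(-d)=\|x\|_1$. ∎

For a fixed filter and $M$ point measurements, $O(M\log(1/\delta))$ samples thus reproduce a solution up to a relative error $\delta\le1/2$.

### B. The Special Case of Finite Differences

For the operators that generate discrete splines, exact sparsity persists up to quadratic splines and can fail from cubic splines on.

*Theorem 3 (Threshold for Finite Differences):* Let $\mathrm L=\lambda\mathrm D^n$ with $\lambda>0$ and $n\ge1$.

1) If $n\le3$, then every solution of (1) is finitely supported.
2) Let $n=4$ and $1<\lambda<21/16$, or let $n\ge5$ and $\lambda=2^{-n/2}$. Then one can prescribe $x[0],\dots,x[n-1]$ so that $x$ and $\mathrm D^nx$ are infinitely supported for every solution $x$.

*Proof:* Statement 1) is proved in Appendix A. For 2), we construct a sequence $x^\circ$ that is summable over $k\ge0$ and periodic sequences $u,v$ such that
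$$\begin{gathered}u=-(\mathrm D^*)^nv,\qquad |u|\le1,\qquad |v|\le\lambda,\\ u\,x^\circ=|x^\circ|,\qquad v\,\mathrm D^nx^\circ=\lambda|\mathrm D^nx^\circ|.\end{gathered} \tag{3}$$
Here, $\mathrm D^*v[k]=v[k]-v[k+1]$ and the products are pointwise.

For $n=4$, let $\nu=(3\sqrt6-8)/10\approx-0.065$, which is a root of $10\nu^2+16\nu+1$. Define $r\in(0,1/21)$ by $\lambda(1-5r)=1$, and set
$$\begin{aligned}(x^\circ[0],x^\circ[1],x^\circ[2])&=\big(1,\,0,\,(4\nu-1)/6\big),& x^\circ[k+3]&=\nu x^\circ[k],\\ (v[2],v[3],v[4])&=\lambda(-1,\,-11r,\,1-10r),& v[k+3]&=-v[k].\end{aligned}$$
Substitution gives $(u[0],u[1],u[2])=(1,16\lambda r,-1)$ with $0<16\lambda r<1$. It also gives $\mathrm D^4x^\circ[4]=\mathrm D^4x^\circ[6]=0$ and $\mathrm D^4x^\circ[5]=(4\nu^2+19\nu+4)/6>0$. Thus, (3) holds.

For $n\ge5$, let $j=\lfloor n/2\rfloor+2<n$ and $t=\tan(j\pi/(2n))>1$. Let $\varphi=0$ for even $n$ and $\varphi=\pi/8$ for odd $n$, so that $j\pi/2-n\pi/4=\pi-2\varphi$. We set
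$$x^\circ[k]=t^{-k}\cos\frac{\pi k}2,\qquad v[k]=\lambda\,\frac{\cos(\pi(k+j)/2+\varphi)}{\cos\varphi}.$$
Writing the cosines as complex exponentials, we find
$$\mathrm D^nx^\circ[k]=(1+t^2)^{n/2}t^{-k}\cos\frac{\pi(k+j)}2,\qquad u[k]=\frac{\cos(\pi k/2-\varphi)}{\cos\varphi},$$
and (3) holds again.

Now prescribe $x=x^\circ$ on $\{0,\dots,n-1\}$. This decouples the two half-lines, so any solution minimizes the left-hand side of
$$\sum_{k\ge n}\big(|x[k]|+\lambda|\mathrm D^nx[k]|\big)\ \ge\ \sum_{k\ge n}\big(u[k]x[k]+v[k]\mathrm D^nx[k]\big).$$
By summation by parts, the right-hand side depends only on the prescribed samples. Equality holds for $x^\circ$, and hence for every solution $x$. For $k\ge n$, it follows that $x[k]=0$ where $|u[k]|<1$, and $\mathrm D^nx[k]=0$ where $|v[k]|<\lambda$.

Suppose that $x$ has a last nonzero sample $x[m]$. Then $m\ge3$ and $\mathrm D^nx[m+n]\ne0$. The pattern of $v$ forces $\mathrm D^nx[m+n-1]=0$, so $x[m-1]=nx[m]\ne0$. For $n\ge5$, this is impossible because $x$ vanishes at all odd $k\ge0$. For $n=4$, we also have $\mathrm D^4x[m+2]=0$, so $x[m-2]=10x[m]\ne0$. This is impossible because $x$ vanishes at $k=1,4,7,\dots$

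Finally, a summable sequence with finitely supported $n$th differences is itself finitely supported. Hence, $\mathrm D^nx$ has infinite support too. ∎

These examples are modeled on the decaying cardinal splines that arise in the Landau–Kolmogorov inequalities, where the orders up to three are likewise the elementary ones [18], [19]. Their tails still have a closed form. We now show that even this can fail for longer filters.

## IV. Universality of Two Penalties

### A. A Class of Problems With Causal Solutions

We consider operators of the form
$$\mathrm Lx[k]=x[k]-\varepsilon\,(x-a*x)[k-1], \tag{4}$$
where $a$ is finitely supported in $\{1,2,\dots\}$. To a sequence $x$, we associate
$$\alpha_x=a*x,\qquad \beta_x[k]=\varepsilon\,(x-a*x)[k-1],$$
and the segment $I_x[k]$ with endpoints $0$ and $\beta_x[k]$. At time $k$, these objects depend only on earlier samples. The median $\operatorname{med}(0,\beta_x[k],\alpha_x[k])$ is the point of $I_x[k]$ nearest to $\alpha_x[k]$.

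*Theorem 4 (Solution by a Median Recursion):* Let $\mathrm L$ be given by (4), with $0<\varepsilon\le1/8$ and $\|a\|_1\le1/8$. Let $\Omega$ be a finite set with $\min\Omega=0$, and let $x^\circ$ satisfy the following:

- $x^\circ[k]=0$ for $k<0$;
- $x^\circ[k]\in I_{x^\circ}[k]$ for $k\in\Omega\setminus\{0\}$;
- $x^\circ[k]=\operatorname{med}(0,\beta_{x^\circ}[k],\alpha_{x^\circ}[k])$ for all other $k>0$.

Then $x^\circ\in\ell_1(\mathbb Z)$, and every $x\in\ell_1(\mathbb Z)$ that agrees with $x^\circ$ on $\Omega$ satisfies
$$J(x)\ge J(x^\circ)+\frac\varepsilon3\|x-x^\circ\|_1. \tag{5}$$

*Proof:* Outside $\Omega$, we have $|x^\circ[k]|\le|(a*x^\circ)[k]|$. The partial sums of $|x^\circ|$ are therefore bounded by $\frac87\sum_{k\in\Omega}|x^\circ[k]|$.

For any $x\in\ell_1(\mathbb Z)$,
$$|x[k]|+|x[k]-\beta_x[k]|=|\beta_x[k]|+2\operatorname{dist}(x[k],I_x[k]).$$
We sum over $k$ and shift the first term on the right by one sample. This gives $J(x)=\sum_k\psi_k(x)$, where
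$$\psi_k(x)=\varepsilon\,|x[k]-\alpha_x[k]|+2\operatorname{dist}(x[k],I_x[k]).$$
As a function of $x[k]$ alone, $\psi_k$ is convex and piecewise linear. Its minimum is at $m_x[k]=\operatorname{med}(0,\beta_x[k],\alpha_x[k])$, and all its slopes have magnitude at least $\varepsilon$. Therefore,
$$\psi_k(x)\ge\varepsilon\,|m_x[k]-\alpha_x[k]|+\varepsilon\,|x[k]-m_x[k]|. \tag{6}$$

Let $e=x-x^\circ$. Since $|m_x-m_{x^\circ}|\le|\alpha_e|+|\beta_e|$, inequality (6) yields
$$\psi_k(x)-\psi_k(x^\circ)\ge\varepsilon|e[k]|-3\varepsilon|\alpha_e[k]|-2\varepsilon|\beta_e[k]| \tag{7}$$
for $k>0$ outside $\Omega$. The bound also holds for $k\in\Omega\setminus\{0\}$, where $e[k]=0$ and the distance term of $\psi_k(x^\circ)$ vanishes.

For $k\le0$, we have instead
$$\psi_k(x)-\psi_k(x^\circ)\ge2|e[k]|-\varepsilon|\alpha_e[k]|-2|\beta_e[k]|. \tag{8}$$
At $k=0$, this follows from $e[0]=0$ and the triangle inequality. For $k<0$, it follows from $\psi_k(x^\circ)=0$ and $\operatorname{dist}(x[k],I_x[k])\ge|x[k]|-|\beta_x[k]|$.

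Let $e_-$ and $e_+$ be the restrictions of $e$ to negative and positive indices. We have $\|\alpha_e\|_1\le\frac18\|e\|_1$ and $\|\beta_e\|_1\le\frac9{64}\|e\|_1$. By causality, also $\sum_{k\le0}|\beta_e[k]|\le\frac9{64}\|e_-\|_1$. Summing (7) and (8), we obtain
$$J(x)-J(x^\circ)\ge\varepsilon\|e_+\|_1+\Big(2-\frac9{32}\Big)\|e_-\|_1-\frac{21}{32}\varepsilon\|e\|_1\ge\frac{11}{32}\varepsilon\|e\|_1,$$
which implies (5). ∎

For these filters, the global minimizer can thus be computed one sample at a time. By (5), it remains the unique minimizer of $\|x\|_1+\lambda\|\mathrm Lx\|_1$ whenever $|\lambda-1|\,\|g\|_1<\varepsilon/3$. The results below therefore do not rely on an exact balance between the two penalties.

### B. Embedding of Recurrent Networks

The median reduces to the rectifier $(\alpha_x[k])_+$ when $\beta_x[k]$ is large and positive. We arrange this by reserving every other sample for that purpose. Homogeneity then lets us meet the smallness conditions of Theorem 4 by geometric damping.

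*Proposition 5 (Rectified Recursions):* Let $b$ be supported in $\{2,\dots,B\}$. For $y\in[0,1]$, let $\eta$ vanish at negative indices and satisfy
$$\eta[0]=1,\qquad\eta[1]=y,\qquad\eta[m]=\big((b*\eta)[m]\big)_+\quad(m\ge2). \tag{9}$$
There are a filter $g$ and a number $\rho\in(0,1)$, both independent of $y$, such that
$$x_y[2m]=\rho^{2m}\eta[m],\qquad x_y[2m+1]=0$$
defines the unique minimizer of $J$ subject to $x[0]=1$ and $x[2]=\rho^2y$. Moreover, $x_0$ is the unique solution of (2). If $b$ is rational, then $g$ and $\rho$ are rational and computable from $b$.

*Proof:* Let $\gamma$ be supported in $\{1,\dots,2B\}$, with
$$\gamma[2j]=b[j],\qquad\gamma[2j-1]=-1-|b[j]|,\qquad 1\le j\le B.$$
In (4), we take $\varepsilon=\rho=1/(8\|\gamma\|_1)$ and $a[k]=\rho^k\gamma[k]$. Then $\varepsilon\le1/8$ and $\|a\|_1\le1/8$.

Put $\xi[k]=\rho^{-k}x_y[k]$ and $\omega=\xi-\gamma*\xi$, so that
$$\alpha_{x_y}[k]=\rho^k(\gamma*\xi)[k],\qquad\beta_{x_y}[k]=\rho^k\omega[k-1].$$
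At even indices, $(\gamma*\xi)[2m]=(b*\eta)[m]$, and hence $\omega[2m]\ge0$. At odd indices, since $\eta\ge0$,
$$\omega[2m-1]=-(\gamma*\xi)[2m-1]=\sum_{j=1}^B(1+|b[j]|)\,\eta[m-j]\ge|(b*\eta)[m]|.$$
Thus, $\operatorname{med}(0,\omega[k-1],(\gamma*\xi)[k])$ equals $0$ for odd $k$ and $((b*\eta)[m])_+$ for $k=2m$.

This shows that $x_y$ obeys the median recursion at every $k>0$ other than $k=2$, and also at $k=2$ when $y=0$. Finally, $\omega[1]=1$ gives $x_y[2]\in I_{x_y}[2]=[0,\rho^2]$. Theorem 4 applies with $\Omega=\{0,2\}$ and, for $y=0$, with $\Omega=\{0\}$. ∎

*Definition 6 (Recurrent ReLU Network):* A network with $N$ neurons consists of a matrix $\mathbf W\in\mathbb R^{N\times N}$ and two vectors $\mathbf f,\mathbf f'\in\mathbb R^N$. Its trajectory for the input $y\in[0,1]$ is
$$\mathbf z_1=(\mathbf f+y\mathbf f')_+,\qquad\mathbf z_{t+1}=(\mathbf W\mathbf z_t)_+,$$
where the positive part is taken componentwise.

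A convolution applies every tap to every sample. A tap that is meant to link two neurons therefore also produces unwanted signals elsewhere. The next lemma, proved in Appendix B, shows that the rectifier can suppress all of them.

*Lemma 7 (Multiplexing):* For every network, there are a finitely supported $b$ on $\{2,3,\dots\}$ and positive integers $P,m_1,\dots,m_N$ such that, for all $y\in[0,1]$, the sequence (9) satisfies
$$\eta[tP+m_i]=z_t(i),\qquad t\ge1,\quad1\le i\le N.$$
The sequence $\eta$ is finitely supported if and only if $\mathbf z_t=\mathbf 0$ for some $t$. For a rational network, $b$ is rational and computable.

*Theorem 8 (Universality):* For every network, there are a filter $g$, a number $\rho\in(0,1)$, and positive integers $Q,k_1,\dots,k_N$ with the following properties.

1) For each $y\in[0,1]$, $J$ has a unique minimizer $x_y$ subject to $x[0]=1$ and $x[2]=\rho^2y$, and
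$$x_y[tQ+k_i]=\rho^{\,tQ+k_i}\,z_t(i),\qquad t\ge1,\quad1\le i\le N. \tag{10}$$
2) The sequence $x_y$ is finitely supported if and only if $\mathbf z_t=\mathbf 0$ for some $t$.
3) The sequence $x_0$ is the unique solution of the one-measurement problem (2).

For a rational network, $g$ and $\rho$ are rational and computable.

*Proof:* Apply Proposition 5 to the sequence $b$ of Lemma 7, and take $Q=2P$ and $k_i=2m_i$. ∎

### C. Consequences for Representer Theorems

A sequence is *P-recursive* if, for large $k$, it satisfies a nontrivial linear recurrence whose coefficients are polynomials in $k$. This class contains every causal sequence with a rational or algebraic $z$-transform [20]. It also contains every $x$ for which $g*x$ is finitely supported for some filter $g\ne0$.

A *counter program* acts on finitely many nonnegative integer counters, initially zero. Each instruction either increments a counter, halts, or tests a counter. A test branches on whether the counter is zero and decrements it if it is not. We use Minsky's theorem that no algorithm decides whether such a program halts [21, Ch. 14].

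*Theorem 9 (Undecidability of Sparsity):* From any counter program, one can compute a filter $g$ with rational taps such that (2) has a unique solution $x$, and

- if the program halts, then $x$ is finitely supported;
- if it does not halt, then $x$ is not P-recursive.

In particular, given a rational filter for which (2) has a unique solution $x$, it is undecidable whether $x$ is finitely supported, whether $g*x$ is, and whether $x$ has a rational $z$-transform. No computable function of $g$ bounds the number of nonzero samples of those solutions that are finitely supported.

*Proof:* We first modify the program without changing whether it halts. We add two counters. Before each original instruction, we insert a delay routine that increments the first new counter, moves its content to the second, and moves it back. The $j$th delay then lasts at least $j$ steps. We also make the program empty all its counters before it halts.

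The network has a neuron $n_j$ for each counter $j$ and a neuron $q_l$ for each instruction $l$. If $l$ tests counter $j$, it has two more neurons $q_l'$ and $q_l''$. The simultaneous updates are
$$\begin{aligned}
q'_l&\leftarrow (q_l)_+,\qquad q''_l\leftarrow(q_l-n_j)_+,\\
n_j&\leftarrow\Big(n_j+\sum_{l\text{ increments }j}q_l-\sum_{l\text{ tests }j}q_l\Big)_+,\\
q_l&\leftarrow\Big(\sum_{i\in A_l}q_i+\sum_{i\in Z_l}q''_i+\sum_{i\in Z'_l}(q'_i-q''_i)\Big)_+.
\end{aligned}$$
Here, $A_l$ is the set of increments followed by $l$. The sets $Z_l$ and $Z'_l$ contain the tests whose zero and nonzero branch, respectively, leads to $l$. We let $\mathbf f$ be the indicator of the first instruction and take $\mathbf f'=\mathbf 0$.

Suppose that $q_l=1$, that the $n_j$ hold the counters, and that all other neurons vanish. The network then reaches the corresponding state for the next instruction in one step for an increment and in two steps for a test. If the program halts, the counters are empty and the next state is $\mathbf 0$. By Theorem 8, $x=x_0$ is then finitely supported.

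If the program does not halt, some original instruction is executed infinitely often, with unbounded gaps because of the delays. Let $i$ be its neuron. By (10), the sequence $\sigma[t]=x[tQ+k_i]$ has infinitely many nonzero terms and arbitrarily long runs of zeros.

Suppose that $x$ is P-recursive. Its forward shifts, considered for large $k$, span a finite-dimensional space over the rational functions of $k$. The shifts by multiples of $Q$ are thus linearly dependent, so $\sigma$ is P-recursive as well. The leading coefficient of its recurrence is nonzero for large $t$. A sufficiently late and long run of zeros then forces $\sigma$ to vanish from there on, which is a contradiction.

The three undecidability statements now follow from Minsky's theorem. Lastly, each executed instruction contributes a nonzero sample to $x$. A computable bound on the support size would bound the running time of every halting program and so decide halting. ∎

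With a fixed single measurement, the multiples of one sequence provide a solution for all data. Two measurements already suffice to defeat every countable dictionary, even one that is allowed to depend on $\mathrm H$.

*Theorem 10 (Absence of a Countable Dictionary):* There are a rational filter $g$ and a rational $\rho>0$ with the following property. For $y\in[0,1]$, $J$ has a unique minimizer $x_y$ subject to $(x[0],x[2])=(1,\rho^2y)$. For any countable family of sequences, the set of $y$ for which $x_y$ is a finite linear combination of its members has Lebesgue measure zero.

*Proof:* We apply Theorem 8 to
$$\mathbf W=\begin{bmatrix}1&0&0\\0&2&-2\\-1&4&-4\end{bmatrix},\qquad\mathbf f=\begin{bmatrix}1\\0\\-1\end{bmatrix},\qquad\mathbf f'=\begin{bmatrix}0\\1\\2\end{bmatrix}.$$
The trajectory is $\mathbf z_t=(1,y_t,(2y_t-1)_+)$, where $y_1=y$ and $y_{t+1}=2\min(y_t,1-y_t)$. This is the tent map, so $y_t=\tau(2^{t-1}y)$ with $\tau=\operatorname{dist}(\cdot,2\mathbb Z)$.

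A countable family has countably many finite subfamilies. It is therefore enough to show that $A=\{y:x_y\in E\}$ is a null set for every finite-dimensional space $E$ of sequences. The set $A$ is closed, since each sample of $x_y$ is continuous in $y$ by (9).

Sampling is a linear functional on $E$. By (10), the functions $\phi_t(y)=y_t-\frac12$ therefore lie in a finite-dimensional subspace of $L_2(A)$. The periodic function $\tau-\frac12$ has mean $0$, and its square has mean $\frac1{12}$. The Riemann–Lebesgue lemma for bounded periodic functions then gives $\phi_t\to0$ weakly in $L_2(A)$ and $\int_A\phi_t^2\to|A|/12$. Weak and strong convergence coincide in finite dimensions, so $|A|=0$. ∎

### D. Connection With ℓ₁-Optimal Control

Consider a feedback loop whose plant is a unit delay. By the Youla parametrization [11], the impulse responses of the achievable sensitivity functions $S$ are exactly the causal $x\in\ell_1(\mathbb Z)$ with $x[0]=1$. If $G$ is the transfer function of $g$, then the peak-to-peak gain of the row $[\,S\ \ GS\,]$ is $J(x)$. The solutions in Theorem 9 are causal, so they also solve this two-block control problem.

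It follows that there are finite weighting filters with rational taps for which the unique optimal closed loop is not rational, in contrast with the examples of [12]. No finite-order linear time-invariant controller is then optimal. Whether such an optimal controller exists is undecidable from the weight. We know of no earlier result of this kind for ℓ₁ control. Non-rational optima are known for decentralized $H_\infty$ problems [22].

## V. Conclusion

We have examined how much of the ℓ₁ representer theorem survives for $\|x\|_1+\|g*x\|_1$ under local measurements. Exponential localization always does. For finite differences, exact sparsity is guaranteed up to order three and no further. For general filters, the abstract bound of $M$ atoms still holds, but a single atom can contain the entire run of a computer program.

The filters that we construct are long, with a length exponential in the number of neurons. We have not determined the shortest filter for which (2) has a non-rational solution, nor whether such solutions occur for $\lambda\mathrm D^4$.

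## Appendix A: Proof of Statement 1) of Theorem 3

By time reversal, it suffices to show that the support of a solution $x$ is bounded above. Suppose that it is not. All indices below are taken sufficiently far to the right of $\Omega$.

The sequence $x$ minimizes $J$ among the sequences that agree with it on $\Omega$. Both terms of $J$ are convex and continuous on $\ell_1(\mathbb Z)$, so the sum and chain rules for subdifferentials apply [23, Ch. I]. They provide $u$ and $v$ for which (3), with $x$ in place of $x^\circ$, holds outside $\Omega$. The partial sums of $u=-(\mathrm D^*)^nv$ telescope and are bounded. Consequently,
$$x\text{ is neither eventually positive nor eventually negative.} \tag{11}$$

*Case $n=1$.* Since $\sum_{j>k}|\mathrm Dx[j]|\ge|x[k]|$, deleting the samples after $k$ does not increase $\|\mathrm Dx\|_1$. It strictly decreases $\|x\|_1$, which contradicts optimality.

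*Case $n=2$.* Let $c[k]=x[k+1]-2x[k]+x[k-1]$. If $c[k]<0$, then $v[k+1]=-\lambda$. This gives $u[k]=2v[k+1]-v[k]-v[k+2]\le0$, and so $x[k]\le0$. Together with the symmetric case, we obtain $x[k]c[k]\ge0$, that is,
$$x[k]\,(x[k-1]+x[k+1])\ge2x[k]^2 .$$
Hence, $|x|$ is convex. As it tends to zero, it is nonincreasing, and it never vanishes because the support is unbounded. A sign change between $k-1$ and $k$ would give $|x[k+1]|\ge2|x[k]|$. Thus, $x$ has a constant sign, contrary to (11).

*Case $n=3$.* Keep $c$ as above, and set $q[k]=v[k+1]$ and $p[k]=q[k+1]-q[k]$. Then $|q|\le\lambda$, and (3) gives
$$u[k]=p[k+1]-2p[k]+p[k-1],\qquad q[k]\,\mathrm Dc[k]=\lambda|\mathrm Dc[k]|. \tag{12}$$

*Step 1: A positive Wronskian.* The sequence $w[k]=p[k-1]x[k]-p[k]x[k-1]$ tends to zero and satisfies $w[k]-w[k+1]=|x[k]|-p[k]c[k]$. Summation by parts yields
$$w[k]=\sum_{j\ge k}|x[j]|+q[k]c[k]+\lambda\sum_{j>k}|\mathrm Dc[j]|>0, \tag{13}$$
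where we used $\sum_{j>k}|\mathrm Dc[j]|\ge|c[k]|$. In particular, $x[k]=0$ implies $x[k-1]x[k+1]<0$.

Call $k$ an *up-crossing* if $x[k-1]\le0<x[k]$.

*Step 2: At an up-crossing, $p[k]\ge0$.* Suppose that $p[k]<0$. The sequence $p$ cannot stay negative forever, since $q$ would then converge and $u$ would tend to zero. Let $p<0$ on $\{k,\dots,l\}$ and $p[l+1]\ge0$.

For $k<j\le l$, we have $q[j-1]>q[j]>q[j+1]$, so $\mathrm Dc[j]=0$ by (12). Hence, $c$ is constant on $\{k,\dots,l\}$. The inequality $w[l+1]>0$ forces $x[l]<0$ or $x[l+1]<0$. Thus, $x$ first rises to a positive value and then falls to a negative one, and the constant value of $c$ is negative. The following relations therefore hold at $j=l+1$:
$$x[j]<\min(0,x[j-1]),\qquad c[j-1]<0,\qquad p[j]\ge0,\qquad q[j]<\lambda .$$

They propagate from $j$ to $j+1$. Indeed, $q[j]<\lambda$ gives $c[j]\le c[j-1]<0$, whence $x[j+1]<x[j]<0$. Then $w[j+1]>0$ gives $p[j+1]>0$, whence $q[j+1]<\lambda$. So $x$ is negative and decreasing forever, which is impossible.

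*Step 3: At an up-crossing, $p[k+1]<p[k]$.* Otherwise, $p[k+1]\ge p[k]\ge0$ and $x[k]>0$. By (13),
$$p[k]x[k+1]>p[k+1]x[k]\ge p[k]x[k],$$
so $x[k+1]>x[k]$. Then $u[k+1]=1$, which gives $p[k+2]>p[k+1]$. By repetition, $x$ is positive and increasing forever, which is again impossible.

*Step 4: Counting the crossings.* At an up-crossing, $u[k]=1$. Steps 2 and 3 and (12) give $p[k-1]>p[k]+1\ge1$. Since $u[k-1]\ge-1$, we also get $p[k-2]>p[k-1]$. Hence, $p[j-1]+p[j]>1$ for $j\in\{k-1,k\}$.

Consider the bounded sequence
$$E[j]=(p[j+1]-p[j])^2-u[j]\,(p[j]+p[j+1]).$$
By (12),
$$E[j]-E[j-1]=-(u[j]-u[j-1])\,(p[j-1]+p[j]).$$
At an up-crossing, $u$ rises from $-1$ to $1$ in one step or, if $x[k-1]=0$, in two nondecreasing steps. So $E$ drops by more than $2$. The same holds at down-crossings, by the symmetry $(x,u,v)\mapsto-(x,u,v)$, and $E$ is constant elsewhere. There are thus finitely many crossings, which contradicts (11). ∎

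## Appendix B: Proof of Lemma 7

*Step 1: An augmented network.* We use $R=2N+5$ units, numbered $0,\dots,R-1$. Units $0$ and $1$ are inputs. They are followed by two copies of the $N$ neurons and by three *guards*. Let $\Gamma$ be the maximum of $1$ and the absolute values of the entries of $\mathbf W,\mathbf f,\mathbf f'$. The weight $U_{ji}$ from unit $i$ to unit $j$ is defined as follows:

- units $0$ and $1$ feed each copy with the weights $\mathbf f$ and $\mathbf f'$, respectively;
- each copy feeds the other with the weights $\mathbf W$;
- every unit that is not a guard feeds each guard with the weight $\Gamma$;
- all other weights, including the diagonal ones, are zero.

Let $\mathbf s_0$ equal $1$ on unit $0$ and on the guards, $y$ on unit $1$, and $0$ elsewhere. Let $\mathbf s_{t+1}=(\mathbf U\mathbf s_t)_+$. For $t\ge1$, the inputs vanish and both copies hold $\mathbf z_t$. The guards share a value $\mu_t$, which satisfies
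$$0\le s_t(i)\le\mu_t,\qquad\mu_{t+1}\le R\,\Gamma\mu_t\qquad(t\ge0). \tag{14}$$
Moreover, $\mathbf s_t$ vanishes eventually if and only if $\mathbf z_t=\mathbf 0$ for some $t$.

*Step 2: Positions.* We place the units at $p_0=0$ and $p_i=4^{i-1}$ for $i\ge1$. Let $p=p_{R-1}$, $P=6p$, and $\mathcal D=\{p_j-p_i:0\le i,j<R\}$. A sum of three positions determines its terms, by uniqueness of the base-4 expansion. With $\mathbf e_i$ the canonical basis of $\mathbb R^R$, this means that
$$p_j+p_l-p_i\quad\text{determines}\quad\mathbf e_j+\mathbf e_l-\mathbf e_i. \tag{15}$$
We need three consequences.

(a) The differences $p_j-p_i$ with $i\ne j$ are distinct. This is (15) with $l=0$.

(b) If $j,l\ne0$, then $p_j+p_l\notin\mathcal D$. Indeed, coordinate $0$ of $\mathbf e_j+\mathbf e_l-\mathbf e_0$ is negative, whereas that of any $\mathbf e_{j'}+\mathbf e_0-\mathbf e_{i'}$ is not.

(c) If the integer $r$ is not a position, then $r-p_c\notin\mathcal D$ for some guard $c$. Otherwise, each guard $c$ would give a representation $r=p_c+p_j-p_i$ with $i\ne c$. The vector determined by $r$ in (15) would then be positive at all three guards, although it has at most two positive coordinates.

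*Step 3: The taps.* We set
$$\begin{aligned}
b[p_c]&=1&&\text{for each guard }c,\\
b[p_c+p_i]&=-2&&\text{for each guard }c\text{, with }i\text{ a guard or }i=1,\\
b[P+p_j-p_i]&=U_{ji}&&\text{for all }i,j,\\
b[P+l]&=-4R\,\Gamma&&\text{for }|l|\le2p,\ l\notin\mathcal D,
\end{aligned}$$
and $b=0$ elsewhere. The first two lines give the *short* taps, which lie in $[2,2p]$. The last two give the *long* taps, which lie in $[4p,8p]$. The definition is consistent by (a), (b), and the vanishing of the diagonal of $\mathbf U$.

*Step 4: Verification.* Define $\eta[tP+p_i]=s_t(i)$ for $t\ge0$, and $\eta=0$ elsewhere. Then $\eta[0]=1$ and $\eta[1]=y$. We check that $\eta$ satisfies the recursion in (9), which determines it uniquely.

Write $m\ge2$ as $m=tP+r$ with $t\ge0$ and $-2p\le r<4p$. With the convention $\mathbf s_{-1}=\mathbf 0$, the ranges of the taps give
$$(b*\eta)[m]=\sum_i b[r-p_i]\,s_t(i)+\sum_i b[P+r-p_i]\,s_{t-1}(i). \tag{16}$$
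The first sum involves only short taps and the second only long taps. There are three cases.

*Case 1: $r=p_j$ is a position.* By (a) and (b), the first sum equals $s_t(0)$ if $j$ is a guard and $0$ otherwise. The second sum is $(\mathbf U\mathbf s_{t-1})_j$. Since $s_0(0)=1$ and $s_t(0)=0$ for $t\ge1$, the positive part of (16) is $s_t(j)$.

*Case 2: $r$ is not a position and $t=0$.* A positive term requires $r=p_c+p_i$, where $c$ is a guard and $i$ is a guard or $1$. There are at most two such pairs $(c,i)$, and each contributes at most $1$. If there is one, unit $0$ contributes $b[r]=-2$. Hence, (16) is nonpositive.

*Case 3: $r$ is not a position and $t\ge1$.* By (14), the positive terms sum to at most
$$3\mu_t+R\,\Gamma\mu_{t-1}\le4R\,\Gamma\mu_{t-1}.$$
If there is any such term, then $r\in p_i+\mathcal D\subset[-p,2p]$ for some $i$. The guard $c$ provided by (c) then satisfies $|r-p_c|\le2p$, and it contributes $-4R\,\Gamma\mu_{t-1}$ to the second sum. Hence, (16) is again nonpositive.

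In all cases, $\eta[m]=((b*\eta)[m])_+$. The lemma follows with $m_i=p_{i+1}$. ∎
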